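\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Ht}{\mathcal{H}^2}
\newcommand{\Hi}{\mathcal{H}^\infty}
\newcommand{\Ad}{\mathbf{Ad}}

\title{Exact Posterior Passing along Serial Rigid Manipulators:
  A Square-Root Lower Bound for the Linearised Chain
  and a Polylogarithmic Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A modular filter for a serial manipulator hands the posterior of each
link to the next. The cost of this rule in a long chain is studied when
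every link computes its \emph{exact} posterior from the whole history of
its own sensors and of the upstream message. The setting is the
continuous-time steady state of the kinematics on $SE(3)$, linearised
about a fixed configuration, with white twist and encoder noise and
without biases, gravity referencing or a dynamic model. For every
geometry of bounded reach, with noise densities in fixed positive ranges,
the mean-square pose error of link $n$ is shown to be at least
$c\sqrt n$. A matching upper bound is proved when all noise covariances
are diagonal in one basis. This case includes the attitude of a planar
chain in arbitrary motion, for which the model is exact; for other
geometries the upper bound obtained is $O(n)$. The polynomial growth is
due to the content of the message. Under the assumptions of the lower
bound, identical complementary filters of order $O(\log n)$, exchanging
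messages of the same size in the same direction, keep the mean-square
error of every link at $O(\log^2 n)$. The exponent $1/2$ arises from a
sector of half-angle $\pi/3$ that exact filtering imposes on the transfer
functions of the chain.
\end{abstract}

\section{Introduction}
\label{sec:1}

A manipulator with an inertial sensor on each link and an encoder on each
joint can be filtered one link at a time. The modular invariant extended
Kalman filter (IEKF) of \citet{yaqubi2026} works in this way: link $i$
receives the pose estimate, twist and covariance of link $i-1$, adds its
own measurements, and forwards the result. The computation is linear in
the number of links. The accompanying stability analysis bounds the error
from above, and leaves open how much accuracy is given up by forwarding a
posterior in place of the data.

Related geometric work includes the single-body IEKF \citep{barrau2017},
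a joint invariant filter for kinematic trees \citep{goffin2026} and
modular complementary filters for a flexible link \citep{yaqubi2026b}.
These works concern convergence and consistency for a given mechanism.
Growth of variance with size has been studied for vehicle formations
under local feedback \citep{bamieh2012,tegling2019}, and \citet{lin2012}
found that a fixed look-ahead gain gives variance of order $\sqrt n$ in a
string of integrators. In those studies the local law is static or of
first order. An exact Bayesian link has unrestricted memory and accounts
for every correlation in the upstream error, so their bounds do not apply
to it.

The closest precedents for exact links come from social learning.
\citet{frongillo2011} observed that agents who each minimise their own
variance can track a moving state less well than agents with well-chosen
fixed weights, and \citet{dasaratha2023} found networks in which Bayesian
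agents aggregate poorly. Chains of Kalman filters that relay noisy
estimates were analysed by \citet{krishnamurthy2024} and
\citet{dacol2025}, and hierarchies by \citet{dacol2026}. In these models
all agents estimate one common state. In a manipulator each link has its
own drifting state, the encoders measure only differences, and the
message is noiseless. For this problem no growth rate in $n$ appears to
be known beyond the elementary ones: order $\log n$ from below, through
the centralised filter, and order $n$ from above.

The question asked here is whether passing posteriors becomes efficient
once every local approximation is removed. The answer is negative, and it
consists of three contributions, all for the linear steady-state model of
Section~\ref{sec:2} with uniform bounds on the noise. The mean-square
error of link $n$ is at least $c\sqrt n$ for arbitrary joint axes and
unequal sensors, provided the reach is bounded and the encoder noise is
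bounded below~(C1). This order is exact when the noise covariances are
diagonal in one basis, and the error is then concentrated at frequencies
of order $n^{-3/2}$~(C2). An explicit cascade with the same wiring, whose
messages are not posteriors, achieves $O(\log^2 n)$~(C3). Exact inference
at every link therefore loses a factor of at least $c\sqrt n/\log^2 n$
within the modular architecture itself.

Section~\ref{sec:2} defines the model and the posterior chain.
Section~\ref{sec:3} derives its frequency-domain identities.
Sections~\ref{sec:4} and~\ref{sec:5} prove the lower and upper bounds,
Section~\ref{sec:6} constructs the alternative cascade, and
Section~\ref{sec:7} discusses two examples.

\section{Problem Statement, Notation, and Analytic Preliminaries}
\label{sec:2}

\subsection{System Description}

Consider $n$ rigid links joined by revolute joints to a known base. Write
the pose of link $i$ as $g_i=\exp(\xi_i^\wedge)\bar g_i\in SE(3)$, where
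$\bar g_i$ is a fixed nominal pose. Following the sensor model of
\citet{yaqubi2026}, taken here in continuous time, link $i$ measures its
body twist with white noise, $u_i=\mathbf V_i+\eta_i$, and the encoder
measures the joint deviation $\theta_i$ with white noise of density
$r_i$. To first order,
\begin{align*}
  \dot\xi_i=\Ad_{\bar g_i}\mathbf V_i,\qquad
  \xi_i-\xi_{i-1}=\zeta_i\theta_i,
\end{align*}
where $\zeta_i$ is the joint screw in the inertial frame. The twist
readings are treated as inputs, and no prior on the joint motion is used.

Let $x_i=\xi_i-\Ad_{\bar g_i}\int_0^t u_i$ be the dead-reckoning error.
Estimating $x_i$ is the same as estimating $\xi_i$. Link $i$ receives
$u_{i-1}$, so it can multiply its encoder reading by $\zeta_i$ and
subtract the difference of the two dead-reckoning terms. This gives the
model studied in the rest of the paper:
\begin{align}
  \dot x_i=w_i,\qquad y_i=x_i-x_{i-1}+v_i,\qquad
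  x_i(t)\in\mathbb R^d,\quad t\in\mathbb R.
  \label{eq:model}
\end{align}
The $w_i$ and $v_i$ are independent Gaussian white noises with
intensities $Q_i$ and $N_i$. For the pose, $d=6$,
$Q_i=\Ad_{\bar g_i}\mathbf N_i^{\mathrm{IMU}}\Ad_{\bar g_i}^\top$ with
$\mathbf N_i^{\mathrm{IMU}}$ the intensity of $\eta_i$, and
$N_i=r_i\zeta_i\zeta_i^\top$. The matrix $N_i$ is singular because the
joint constraint is exact. The attitude alone, estimated from gyroscopes
and encoders, gives $d=3$. The attitude of a planar chain gives $d=1$;
with unwrapped angles, \eqref{eq:model} then holds exactly along any
motion.

\begin{assumption}[Bounded noise]
  There are positive constants $\underline q,\overline q,\overline r$
  with $\underline qI\preceq Q_i\preceq\overline qI$ and
  $\tr N_i\le\overline r$ for all $i$.
  \label{ass:bounded}
\end{assumption}

\begin{assumption}[Noisy encoders]
  There is $\underline r>0$ with $\tr N_i\ge\underline r$ for all $i$.
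  \label{ass:noisy}
\end{assumption}

If the origin of link $i$ is within distance $\varrho$ of the base, then
$\|\Ad_{\bar g_i}^{\pm1}\|\le1+\varrho$ and $1\le|\zeta_i|\le1+\varrho$.
Both assumptions therefore hold, uniformly in $n$, for chains of bounded
reach whose sensor densities lie in fixed positive ranges. The attitude
models need no bound on the reach.

\subsection{The Posterior Chain}
\label{sec:2.2}

At time $t$, link $i$ knows the entire past of $y_i$ and of the upstream
estimate $\hat x_{i-1}$. The constants $x_i(0)$ are unknown. Changing
them adds constants $\alpha$ to $y_i$ and $\alpha'$ to $\hat x_{i-1}$,
and an estimator of $x_i$ is called \emph{invariant} if it then changes
by $\alpha+\alpha'$. With $s$ the Laplace variable, one invariant
estimator is
\begin{align}
  \bar x_i=\frac{y_i+\hat x_{i-1}}{1+s},\qquad
  x_i-\bar x_i=\frac{w_i+e_{i-1}-v_i}{1+s},
  \label{eq:reference}
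\end{align}
where $e_i=x_i-\hat x_i$. Every other invariant estimator, linear or not,
differs from it by a variable measurable with respect to
$\mathcal Y_i(t)$, the $\sigma$-field generated by the generalised
derivatives $\dot y_i$ and $\dot{\hat x}_{i-1}$ before time $t$. The
\emph{posterior chain} is defined recursively by the best such estimator,
\begin{align}
  \hat x_i(t)=\bar x_i(t)
  +\mathbb E\big[x_i(t)-\bar x_i(t)\mid\mathcal Y_i(t)\big].
  \label{eq:chain}
\end{align}
This is the estimator of \citet{pitman1939}, the posterior mean under a
flat prior on the constants. Its error is stationary, Gaussian and
independent of $\mathcal Y_i(t)$. The covariance $P_i$ is deterministic,
so forwarding $\hat x_i$ forwards the whole posterior. The quantity to be
bounded is
\begin{align*}
  p_i=\tr P_i=\mathbb E|e_i(t)|^2.
\end{align*}
To start the recursion, take $x_0$ to be an independent Brownian motion
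with $Q_0=Q_1$, and $\hat x_0=x_0$. This does not affect link~1, which
sees $y_1+\hat x_0=x_1+v_1$.

\begin{remark}
  The chain~\eqref{eq:chain} keeps the information flow of
  \citet{yaqubi2026} and replaces the local filter by exact inference.
  Theorems~\ref{thm:lower} and~\ref{thm:upper} concern this chain, and
  make no claim about the particular algorithm of that paper.
\end{remark}

\subsection{Notation and Analytic Preliminaries}

The Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and
${}^*$ is the conjugate transpose on the axis $s=\jj\omega$. Identities
on the axis hold almost everywhere, and integrals in $\omega$ run over
$\mathbb R$. Positive constants $c,C$, and those implied by $O(\cdot)$,
depend only on $d$ and on the constants in the assumptions in force.

The Hardy spaces of the right half-plane are $\Ht$ and $\Hi$. For
$\sigma>0$ the Poisson average is
\begin{align*}
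  \Pi_\sigma f=\frac1\pi\int\frac{\sigma f(\omega)}{\sigma^2+\omega^2}\,d\omega.
\end{align*}
The following standard facts are used \citep{garnett2007}. If $G\in\Hi$,
then $G(\sigma)=\Pi_\sigma G$, the same formula holds for $s^{1/3}G$, and
$|G(\sigma)|^\gamma\le\Pi_\sigma|G|^\gamma$ for $\gamma>0$. A function in
$(1+s)\Ht$ that is bounded on the axis belongs to $\Hi$, with the same
bound. If $G$ and $G^*$ both belong to $(1+s)^k\Ht$ for some $k$, then
$G$ is a polynomial, since its inverse Fourier transform is supported at
the origin.

\section{Frequency-Domain Error Model}
\label{sec:3}

In Sections~\ref{sec:3}--\ref{sec:5} and in the appendix, every signal of
link $i$ is multiplied by $Q_i^{-1/2}$ and keeps its name. Then $w_i$ has
unit intensity, $v_i$ has intensity $R_i=Q_i^{-1/2}N_iQ_i^{-1/2}$, and
\begin{align*}
  y_i=x_i-F_ix_{i-1}+v_i,\qquad F_i=Q_i^{-1/2}Q_{i-1}^{1/2},\qquad
  \bar x_i=\frac{y_i+F_i\hat x_{i-1}}{1+s}.
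\end{align*}
Assumption~\ref{ass:bounded} is in force throughout, so $F_i^{\pm1}$ and
$R_i$ are bounded by $C$. The number $p_i$ still refers to the original
coordinates.

\subsection{Per-Link Identities}

\begin{lemma}[Structure of an Exact Link]
  For $i\ge1$ the derivative $b_i=\dot{\hat x}_i$ is white with unit
  intensity. There are $A_i,H_i,\phi_i\in\Hi$ with real impulse
  responses, and a real matrix $K_i$, all bounded by $C$, such that
  $\hat x_i=A_iy_i+H_i\hat x_{i-1}$ and $\|A_i\|\le1$. Put $A_0=I$ and
  \begin{align*}
    a_i=I-A_i,\quad h_i=F_i-H_i,\quad M_i=I-A_i^*A_i,\quad
    \Delta_i=I+F_iF_i^\top-s^2R_i.
  \end{align*}
  Then $a_i/s$ and $h_i/s$ belong to $\Ht$, and on the axis
  \begin{align}
    \phi_i^*&=H_i-A_iF_iA_{i-1}^*,\label{eq:phi}\\
    I-A_iA_i^*&=A_i\big(\omega^2R_i+F_iM_{i-1}F_i^\top\big)A_i^*
      +\phi_i^*\phi_i,\label{eq:white}\\
    A_i\Delta_i&=I-sK_i+H_iA_{i-1}F_i^\top,\label{eq:orth}\\
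    H_i\phi_i&=a_i-sA_iK_i^\top.\label{eq:Hphi}
  \end{align}
  The spectral density of $e_i$ is
  \begin{align}
    (a_i+a_i^*)/\omega^2=(M_i+a_i^*a_i)/\omega^2.
    \label{eq:spectrum}
  \end{align}
  \label{lem:structure}
\end{lemma}

\begin{proof}
  Write $\langle\cdot,\cdot\rangle$ for the cross-spectral density. The
  induction hypothesis is that $b_{i-1}$ is unit white, depends only on
  noises of index at most $i-1$, and satisfies
  $\langle b_{i-1},w_{i-1}\rangle=A_{i-1}$, with $\|A_{i-1}\|\le1$ and
  $a_{i-1}/s\in\Ht$. It holds for $b_0=w_0$. The index $i$ is dropped
  from $F,R,\Delta,H,\phi,K,y$.

  \textbf{Step 1 --- Form of the estimator.}
  Since $\dot y=w_i-Fw_{i-1}+sv_i$, one has
  $\langle\dot y,\dot y\rangle=\Delta$ and
  $\langle b_{i-1},\dot y\rangle=-A_{i-1}F^\top$. The signal
  $U\dot y+Vb_{i-1}$ therefore has spectral density
  \begin{align}
    U\big(I+\omega^2R+FM_{i-1}F^\top\big)U^*
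    +(V-UFA_{i-1}^*)(V-UFA_{i-1}^*)^*.
    \label{eq:form}
  \end{align}
  Its trace lies between $c$ and $C$ times $|U|^2+|V|^2+|sUR^{1/2}|^2$.
  Hence the closed linear span of the observed past consists of the
  signals with $U,V,sUR^{1/2}\in\Ht$. By Gaussianity the conditional
  expectation in~\eqref{eq:chain} is such a signal, with coefficients
  $U_i,V_i$. This gives $\hat x_i=A_iy+H\hat x_{i-1}$ with
  \begin{align}
    \frac{a_i}s=\frac I{1+s}-U_i,\qquad
    \frac{h_i}s=\frac F{1+s}-V_i,\qquad A_iR^{1/2}\in\Ht.
    \label{eq:UV}
  \end{align}
  The noise $w_i$ enters only through $\dot y$, so
  $\langle b_i,w_i\rangle=A_i$.

  \textbf{Step 2 --- Whiteness.}
  For $t'>t$, each of $x_i(t')-x_i(t)$, $e_i(t')$ and $e_i(t)$ is
  orthogonal to $\mathcal Y_i(t)$. So is $\hat x_i(t')-\hat x_i(t)$,
  while the earlier increments of $\hat x_i$ are
  $\mathcal Y_i(t)$-measurable. Thus $\hat x_i$ has stationary orthogonal
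  increments. Their intensity is that of $x_i$, because $e_i$ has bounded
  variance. Setting~\eqref{eq:form} equal to $I$ for $(U,V)=(A_i,H)$
  gives~\eqref{eq:white}, with $\phi$ defined by~\eqref{eq:phi}. It
  follows that $\|A_i\|\le1$, $\|\phi\|\le1$ and $\|H\|\le C$ on the
  axis, so $A_i,H\in\Hi$. Formula~\eqref{eq:spectrum} follows from
  $\dot e_i=w_i-b_i$.

  \textbf{Step 3 --- Orthogonality.}
  The function $\langle e_i,b_{i-1}\rangle=-\phi^*/s$ is square
  integrable and orthogonal to $\Ht$. Hence $\phi/s\in\Ht$ and
  $\phi\in\Hi$. Next,
  \begin{align*}
    \Xi:=\langle e_i,\dot y\rangle
    &=\frac{I-A_i\Delta+HA_{i-1}F^\top}{s}\\
    &=\frac{a_i(I+FF^\top)-(h_i+Ha_{i-1})F^\top}{s}+sA_iR
  \end{align*}
  belongs to $(1+s)\Ht$. It is orthogonal to every $U\in(1+s)^{-1}\Ht$,
  so $\Xi^*\in(1+s)\Ht$ as well. Thus $\Xi$ is a polynomial, and square
  integrability of $\Xi/(1+s)$ makes it a constant $K$. This
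  is~\eqref{eq:orth}, and evaluation at $s=1$ gives $|K|\le C$. Finally,
  \begin{align*}
    I=\langle b_i,\dot y\rangle A_i^*+\langle b_i,b_{i-1}\rangle H^*
     =(I-sK)A_i^*+\phi^*H^*,
  \end{align*}
  whose adjoint is~\eqref{eq:Hphi}.
\end{proof}

\subsection{Propagation along the Chain}

On the axis define
\begin{align*}
  \delta_i=|a_i|^2+|a_{i-1}|^2+|h_i|^2,\qquad
  X_i=F_iM_{i-1}F_i^\top,\qquad \mu_i=\tr(Q_iM_i),
\end{align*}
and let $f(\nu)=\underline q\nu/(\underline q+\nu)$.
By~\eqref{eq:spectrum},
\begin{align}
  \int\mu_i\,\omega^{-2}\,d\omega\le2\pi p_i.
  \label{eq:mu_int}
\end{align}

\begin{lemma}[Energy and Persistence]
  For all $n$ and $i$,
  \begin{gather}
    p_n\le Cn,\qquad
    \sum_{i=1}^n\int\delta_i\,\omega^{-2}\,d\omega\le Cn,
    \label{eq:energy}\\
    |\phi_i|^2+|M_i|^2+|M_{i-1}|^2\le C\delta_i,\qquad
    \phi_i=F_i^{-1}a_i+O(|\omega|+\delta_i),
    \label{eq:small}\\
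    M_i\succeq X_i(I+X_i)^{-1},\qquad
    \mu_i\ge f(\mu_{i-1}+\omega^2\tr N_i).
    \label{eq:persist}
  \end{gather}
  \label{lem:energy}
\end{lemma}

\begin{proof}
  In the original coordinates, the estimator~\eqref{eq:reference} has
  mean-square error at most $p_{i-1}+\frac12\tr(Q_i+N_i)$. Pythagoras'
  theorem and the lower bound on~\eqref{eq:form} give
  \begin{align*}
    p_i+c\int\big(|U_i|^2+|V_i|^2\big)\,d\omega\le p_{i-1}+C.
  \end{align*}
  Summing over $i$ and using~\eqref{eq:UV} proves~\eqref{eq:energy}.

  The first part of~\eqref{eq:small} follows from
  $\phi_i^*=-h_i+a_iF_i+A_iF_ia_{i-1}^*$ and $M_i=a_i^*+A_i^*a_i$. The
  second follows from~\eqref{eq:Hphi}, written as
  $F_i\phi_i=a_i-sA_iK_i^\top+h_i\phi_i$.

  Let $X$ be either $X_i$ or $X_i+\omega^2R_i$. By~\eqref{eq:white},
  $\|A_i(I+X)^{1/2}\|\le1$. Hence $A_i^*A_i\preceq(I+X)^{-1}$ and
  $M_i\succeq X(I+X)^{-1}\succeq X/(1+\tr X)$. For the second choice of
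  $X$, put $\nu=\tr(Q_iX)$. Since $F_i^\top Q_iF_i=Q_{i-1}$, one has
  $\nu=\mu_{i-1}+\omega^2\tr N_i$. Also $\tr X\le\nu/\underline q$, so
  $\mu_i\ge f(\nu)$.
\end{proof}

\section{Lower Bound for Arbitrary Geometry}
\label{sec:4}

The matrices of different links need not commute. They are reduced to a
single scalar function by fixing $n$ and setting
\begin{align*}
  z_i=\tr\big(F_i^{-1}a_iF_i^{-\top}\big),\qquad
  \Lambda=\sum_{i=1}^nz_i.
\end{align*}
These functions belong to $\Hi$, are real on the positive real axis, and
have nonnegative real part because $\|A_i\|\le1$. On the imaginary axis,
$a_i+a_i^*=M_i+a_i^*a_i$ gives
\begin{align}
  c\mu_i\le\tr\big(F_i^{-1}M_iF_i^{-\top}\big)\le2\re z_i
  \le C(\mu_i+\delta_i).
  \label{eq:z}
\end{align}

\subsection{Sector Condition}

The next lemma places $\Lambda$ in the sector $|\arg\Lambda|\le\pi/3$, up
to a controlled remainder.

\begin{lemma}[Sector Condition]
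  On the axis,
  \begin{align}
    |\Lambda|\le2\re\Lambda+CB,\qquad
    B=1+n|\omega|+\sum_{i=1}^n\delta_i+(n\mu_n)^{1/2}.
    \label{eq:sector}
  \end{align}
  \label{lem:sector}
\end{lemma}

\begin{proof}
  Let $L_i=\log\det(I+nQ_i^{1/2}M_iQ_i^{1/2})$ and $D_i=(nQ_i)^{-1}$.
  Since $F_iD_{i-1}F_i^\top=D_i$,
  \begin{align*}
    L_i-L_{i-1}=\log\det(D_i+M_i)-\log\det(D_i+X_i).
  \end{align*}
  The first two steps show that
  \begin{align}
    L_i-L_{i-1}\ge2|z_i|-2\re z_i-\tr M_i-C(n^{-1}+|\omega|+\delta_i).
    \label{eq:onestep}
  \end{align}

  \textbf{Step 1 --- The case $|a_i|\ge1/2$.}
  By~\eqref{eq:persist}, $M_i\succeq cX_i$, so $L_i-L_{i-1}\ge-C$. As
  $z_i$ is bounded and $\delta_i\ge1/4$, \eqref{eq:onestep} holds with a
  large enough constant.

  \textbf{Step 2 --- The case $|a_i|<1/2$.}
  Now $\|A_i^{-1}\|\le2$. Put $Y=D_i+M_i(I-M_i)^{-1}$ and
  $\varphi=\phi_i(A_i^*)^{-1}$. Multiplying~\eqref{eq:white} by
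  $A_i^{-1}$ on the left and by $(A_i^*)^{-1}$ on the right gives
  $Y\succeq D_i+X_i+\varphi^*\varphi$. Concavity of $\log\det$ and the
  Cauchy--Schwarz inequality yield
  \begin{align*}
    \log\det Y-\log\det(D_i+X_i)
    &\ge\tr(Y^{-1}\varphi^*\varphi)=|\varphi Y^{-1/2}|^2\\
    &\ge2\big|\tr(\varphi F_i^{-\top})\big|
       -\tr\big(F_i^{-1}YF_i^{-\top}\big).
  \end{align*}
  By~\eqref{eq:small}, $\tr(\varphi F_i^{-\top})=z_i+O(|\omega|+\delta_i)$
  and $Y=M_i+O(n^{-1}+\delta_i)$. By~\eqref{eq:z}, the last line is
  therefore at least $2|z_i|-2\re z_i-C(n^{-1}+|\omega|+\delta_i)$.
  Concavity also gives
  \begin{align*}
    \log\det Y-\log\det(D_i+M_i)
    &\le\tr\big((D_i+M_i)^{-1}M_i^2(I-M_i)^{-1}\big)\\
    &\le\tr\big(M_i(I-M_i)^{-1}\big)\le\tr M_i+C\delta_i,
  \end{align*}
  where $M_i^{1/2}(D_i+M_i)^{-1}M_i^{1/2}\preceq I$ was used. Subtraction
  proves~\eqref{eq:onestep}.

  \textbf{Step 3 --- Summation.}
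  For $i<n$, \eqref{eq:persist} gives $M_{i+1}\succeq X_{i+1}-X_{i+1}^2$.
  With~\eqref{eq:z} this implies $\tr M_i\le2\re z_{i+1}+C\delta_{i+1}$.
  Moreover $\tr M_n\le d$, $L_0=0$ and
  $L_n\le d\log(1+n\mu_n)\le d(n\mu_n)^{1/2}$.
  Summing~\eqref{eq:onestep} gives $2\sum_i|z_i|\le4\re\Lambda+CB$.
\end{proof}

\subsection{Chained Lower Bound}

\begin{theorem}[Square-Root Lower Bound]
  For the model~\eqref{eq:model} under Assumptions~\ref{ass:bounded}
  and~\ref{ass:noisy}, the posterior chain satisfies
  \begin{align*}
    p_n\ge c\sqrt n\qquad\text{for all }n\ge1,
  \end{align*}
  where $c>0$ depends only on
  $d,\underline q,\overline q,\underline r,\overline r$.
  \label{thm:lower}
\end{theorem}

\begin{proof}
  \textbf{Step 1 --- A logarithmic gain at one scale.}
  The map $m\mapsto f(m+\underline r\omega^2)$ is increasing. Its
  iterates from $0$ increase to the positive root $m_*$ of
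  $m(m+\underline r\omega^2)=\underline q\,\underline r\omega^2$, and
  $m_*\ge c|\omega|$ for $|\omega|\le1$. By~\eqref{eq:persist}, $\mu_i$
  is at least the $i$th iterate. For $\sigma_0\in(0,1)$ one has
  $\Pi_{\sigma_0}m_*\ge c\sigma_0\log(1/\sigma_0)$, and
  $z_i(\sigma_0)\ge c\,\Pi_{\sigma_0}\mu_i$ by~\eqref{eq:z}. Monotone
  convergence now gives
  \begin{align}
    \Lambda(\sigma_0)\ge c_1n\sigma_0\log(1/\sigma_0)
    \qquad(n\ge n_0).
    \label{eq:seed}
  \end{align}
  Here $c_1$ is independent of $\sigma_0$, and $n_0$ depends only on
  $\sigma_0$ and the standing constants.

  \textbf{Step 2 --- From the logarithm to a power.}
  Since $2|\Lambda|\ge\re\Lambda+\sqrt3\,|\im\Lambda|$,
  Lemma~\ref{lem:sector} gives, on the axis,
  \begin{align*}
    \re(s^{1/3}\Lambda)
    \ge\tfrac12|\omega|^{1/3}\big(\sqrt3\re\Lambda-|\im\Lambda|\big)
    \ge-C|\omega|^{1/3}B.
  \end{align*}
  For $0<\sigma<\sigma_0$, the Poisson formula at $\sigma$ and at
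  $\sigma_0$ yields
  \begin{align*}
    \frac{\Lambda(\sigma)}{\sigma^{2/3}}
    -\frac{\Lambda(\sigma_0)}{\sigma_0^{2/3}}
    =\frac1\pi\int k\,\re(s^{1/3}\Lambda)\,d\omega,\qquad
    k=\frac1{\sigma^2+\omega^2}-\frac1{\sigma_0^2+\omega^2}.
  \end{align*}
  The kernel is positive, and is bounded both by
  $(\sigma^2+\omega^2)^{-1}$ and by
  $\sigma_0^2\omega^{-2}(\sigma_0^2+\omega^2)^{-1}$. The second bound
  and~\eqref{eq:energy} give
  \begin{align*}
    \int k\,|\omega|^{1/3}\Big(n|\omega|+\sum_i\delta_i\Big)d\omega
    \le Cn\sigma_0^{1/3}.
  \end{align*}
  The first bound, the Cauchy--Schwarz inequality and~\eqref{eq:mu_int}
  give
  \begin{align*}
    \int k\,|\omega|^{1/3}\big(1+(n\mu_n)^{1/2}\big)d\omega
    \le C\sigma^{-2/3}\big(1+(n\sigma p_n)^{1/2}\big).
  \end{align*}
  Together with~\eqref{eq:seed}, these show that
  \begin{align*}
    \Lambda(\sigma)\ge
    n\sigma^{2/3}\sigma_0^{1/3}\big(c_1\log(1/\sigma_0)-C_1\big)
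    -C_1\big(1+(n\sigma p_n)^{1/2}\big),
  \end{align*}
  with $C_1$ independent of $\sigma_0$. Fix $\sigma_0$ by
  $c_1\log(1/\sigma_0)=C_1+1$. Then, for $n\ge n_0$ and
  $\sigma<\sigma_0$,
  \begin{align}
    \Lambda(\sigma)\ge\sigma_0^{1/3}n\sigma^{2/3}
    -C_1\big(1+(n\sigma p_n)^{1/2}\big).
    \label{eq:power}
  \end{align}

  \textbf{Step 3 --- An upper bound from the tip error.}
  Let $\Omega$ be the set of frequencies at which $n|\omega|\le1$,
  $\sum_i\delta_i\le1$ and $n\mu_n\le\underline q/2$.
  By~\eqref{eq:persist}, $1/\mu_i\le1/\mu_{i-1}+1/\underline q$, so on
  $\Omega$ one has $\mu_i\le\underline q/n$ for every $i\le n$.
  Then~\eqref{eq:z} and~\eqref{eq:sector} give $|\Lambda|\le C$ on
  $\Omega$. Markov's inequality, \eqref{eq:mu_int}
  and~\eqref{eq:energy} give
  $\Pi_\sigma\mathbf 1_{\Omega^c}\le Cn\sigma(1+p_n)$. Choose
  \begin{align}
    \sigma=\frac{c_2}{n(1+p_n)},
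    \label{eq:sigma}
  \end{align}
  with $c_2<\sigma_0$ so small that
  $\Pi_\sigma\mathbf 1_{\Omega^c}\le1/8$. Since $\re\Lambda\ge0$, the
  usual proof of Kolmogorov's inequality applies:
  \begin{align*}
    \Pi_\sigma|\Lambda|^{1/2}\le\sqrt2\,\Pi_\sigma\re(\Lambda^{1/2})
    =\sqrt2\,\Lambda(\sigma)^{1/2}.
  \end{align*}
  Splitting the average over $\Omega$ and its complement, and using
  Cauchy--Schwarz on the latter,
  \begin{align*}
    \Lambda(\sigma)^{1/4}\le\Pi_\sigma|\Lambda|^{1/4}
    \le C+(\sqrt2/8)^{1/2}\Lambda(\sigma)^{1/4}.
  \end{align*}
  The last coefficient is below $1/2$, so $\Lambda(\sigma)\le C$.

  \textbf{Step 4 --- Assembly.}
  With the choice~\eqref{eq:sigma}, $n\sigma p_n\le1$.
  Inequality~\eqref{eq:power} and Step~3 give $n\sigma^{2/3}\le C$, that
  is, $1+p_n\ge c\sqrt n$ for $n\ge n_0$. For every $n$,
  \eqref{eq:mu_int} and $\mu_n\ge f(\underline r\omega^2)$ give
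  $p_n\ge c$. The two bounds prove the theorem.
\end{proof}

\begin{remark}
  The exponent can be read off informally. The edge of the sector
  corresponds to $a_i\sim s^{2/3}$, hence to an error spectrum
  $|\omega|^{-4/3}$. This behaviour stops where $n|a_i|\sim1$, at
  $|\omega|\sim n^{-3/2}$, and the spectrum above that frequency
  integrates to order $\sqrt n$.
\end{remark}

\section{Upper Bound for Decoupled Chains}
\label{sec:5}

\begin{assumption}[Decoupled noise]
  All $Q_i$ and $N_i$ are diagonal in one orthonormal basis.
  \label{ass:decoupled}
\end{assumption}

This holds for the attitude of a planar chain. It also holds for the
attitude of a spatial chain with isotropic gyroscopes whose nominal joint
axes are pairwise parallel or perpendicular. The coordinates
of~\eqref{eq:model} are then independent, and by induction the posterior
chain splits into $d$ scalar posterior chains. In these, some $N_i$ may
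vanish. Scalar chains have a positivity property that converts bounds on
the real axis into pointwise bounds on the imaginary axis.

\begin{lemma}[Positive Impulse Response]
  Let $d=1$ and let Assumption~\ref{ass:bounded} hold. Each $A_i$ is the
  Laplace transform of a probability measure on $[0,\infty)$, and
  \begin{align}
    |a_i(\jj\omega)|\le4a_i(|\omega|),\qquad
    \delta_i\le C\min(1,|\omega|).
    \label{eq:apriori}
  \end{align}
  \label{lem:positive}
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:positive}.
\end{proof}

\begin{theorem}[Matching Upper Bound]
  For the model~\eqref{eq:model} under Assumptions~\ref{ass:bounded}
  and~\ref{ass:decoupled}, the posterior chain satisfies
  $p_n\le C\sqrt n$. For every $\kappa\ge1$, the frequencies outside the
  band $\kappa^{-1}n^{-3/2}\le|\omega|\le\kappa n^{-3/2}$ contribute at
  most $C(1+\kappa^{-1/3}\sqrt n)$ to $p_n$. If
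  Assumption~\ref{ass:noisy} also holds, then
  $c\sqrt n\le p_n\le C\sqrt n$.
  \label{thm:upper}
\end{theorem}

\begin{proof}
  It suffices to prove the upper bounds for $d=1$. Write $F=F_i$, so that
  $Q_{i-1}=F^2Q_i$.

  \textbf{Step 1 --- Low-frequency form of the recursion.}
  Equation~\eqref{eq:white} reads
  $M_i=(1-M_i)(\omega^2R_i+F^2M_{i-1})+|\phi_i|^2$. For $|\omega|\le1$,
  \eqref{eq:small} and~\eqref{eq:apriori} show that $a_i$, $M_i$ and
  $M_{i-1}$ are $O(|\omega|^{1/2})$ and that $\phi_i=a_i/F+O(|\omega|)$.
  Hence
  \begin{align*}
    M_i-F^2M_{i-1}=F^{-2}|a_i|^2-F^2M_iM_{i-1}+O(|\omega|^{3/2}).
  \end{align*}
  In particular $F^2M_{i-1}=M_i+O(|\omega|)$, and also
  $M_i=2\re a_i+O(|\omega|)$. For $Z_i=Q_i(M_i+M_i^2)$ it follows that
  $Z_i-Z_{i-1}=Q_iF^{-2}\big(|a_i|^2-4(\re a_i)^2\big)+O(|\omega|^{3/2})$.
  All terms are bounded for $|\omega|>1$, so on the whole axis
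  \begin{align}
    Z_i-Z_{i-1}=-Q_iF^{-2}\big(|a_i|^2+2\re(a_i^2)\big)
    +O\big(\min(1,|\omega|^{3/2})\big).
    \label{eq:normal}
  \end{align}

  \textbf{Step 2 --- Lyapunov functional.}
  An analytic weight of restricted argument is used, in the manner of
  \citet{helson1960}. For $\sigma\in(0,1]$ let $W=(1+s/\sigma)^{-1/3}$
  and $J_i=\Pi_\sigma(|W|Z_i)$. On the axis $\vartheta=\arg W$ satisfies
  $|\vartheta|\le\pi/6$, so
  $|2-\sqrt3e^{\jj\vartheta}|^2=7-4\sqrt3\cos\vartheta\le1$. Therefore
  \begin{align*}
    |W|\big(|a_i|^2+2\re(a_i^2)\big)\ge\sqrt3\,\re(Wa_i^2).
  \end{align*}
  The right side has Poisson average $\sqrt3\,2^{-1/3}a_i(\sigma)^2$.
  Since $|W|\le(\sigma/|\omega|)^{1/3}$ and
  $\min(1,|\omega|^{3/2})|\omega|^{-7/3}$ is integrable,
  \eqref{eq:normal} gives
  \begin{align*}
    J_i-J_{i-1}\le-c\,a_i(\sigma)^2+C\sigma^{4/3}.
  \end{align*}
  Also $0\le Z_i\le4Q_i\re a_i$, so $J_i\le Ca_i(\sigma)$. Thus
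  $J_i+cJ_i^2\le J_{i-1}+C\sigma^{4/3}$ with $J_0=0$, and induction gives
  $J_i\le C\min(i\sigma^{4/3},\sigma^{2/3})$. Restricting the average to
  $|\omega|\le\sigma$,
  \begin{align}
    \int_{-\sigma}^{\sigma}M_n\,d\omega
    \le C\sigma\min(n\sigma^{4/3},\sigma^{2/3}).
    \label{eq:band}
  \end{align}

  \textbf{Step 3 --- Summation over octaves.}
  Summing~\eqref{eq:band} over the octaves between $\sigma$ and $1$ gives
  $\Pi_\sigma M_n\le C\sigma^{2/3}$. By~\eqref{eq:apriori},
  $\Pi_\sigma|a_n|^2\le C\,\Pi_\sigma|\omega|^{2/3}\le C\sigma^{2/3}$.
  Hence $a_n(\sigma)=\frac12\Pi_\sigma(M_n+|a_n|^2)\le C\sigma^{2/3}$.
  The first inequality in~\eqref{eq:apriori} then gives
  $|a_n(\jj\omega)|^2\le C\min(1,|\omega|^{4/3})$, so the term
  $|a_n|^2/\omega^2$ in~\eqref{eq:spectrum} contributes at most $C$ to
  $p_n$. The same is true of $M_n/\omega^2$ on $|\omega|>1$.
  By~\eqref{eq:band}, the contribution of $M_n/\omega^2$ on the octave
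  $\sigma/2<|\omega|\le\sigma$ is at most
  $C\min(n\sigma^{1/3},\sigma^{-1/3})$. This bound peaks at
  $\sigma=n^{-3/2}$ with value $C\sqrt n$ and decays geometrically on
  both sides, which proves both upper bounds. The last assertion follows
  from Theorem~\ref{thm:lower}.
\end{proof}

\section{Modular Synthesis with Polylogarithmic Error}
\label{sec:6}

The original coordinates are used again. Let $\ell=\lceil\log_2n\rceil+1$
and give every link the same scalar filter:
\begin{align}
  \check x_i=T(s)\,(y_i+\check x_{i-1}),\qquad
  T=\frac1{1+s\Gamma},\qquad
  \Gamma=1+\frac1\ell\sum_{k=0}^{\ell-1}\frac1{1+2^ks},
  \label{eq:cascade}
\end{align}
with $\check x_0=x_0$. This is a complementary filter: the upstream pose
composed with the encoder passes through $T$, and the integrated twist
passes through $1-T$. Each link forwards its own estimate and its twist
reading, as in the posterior chain.

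\begin{theorem}[Polylogarithmic Cascade]
  The filter $T$ is stable and of order at most $\ell+1$, and the
  estimators~\eqref{eq:cascade} are invariant. For the
  model~\eqref{eq:model} under Assumption~\ref{ass:bounded}, their
  steady-state errors satisfy
  \begin{align*}
    \max_{i\le n}\mathbb E|x_i-\check x_i|^2
    \le\frac{4d\overline q+\overline r}{\pi}
       \Big(2+\tfrac54\,\ell\log n\Big)=O(\log^2n).
  \end{align*}
  \label{thm:cascade}
\end{theorem}

\begin{proof}
  The function $s\Gamma$ has nonnegative real part on the closed right
  half-plane, so $T$ is stable. Invariance follows from $T(0)=1$. The
  errors obey $\check e_i=T(\check e_{i-1}+\Gamma w_i-v_i)$, and on the
  axis $1\le|\Gamma|\le2$. The trace of their spectral density is
  therefore at most $4d\overline q+\overline r$ times
  \begin{align*}
    \sum_{k=1}^n|T|^{2k}
    \le\min\Big(n,\frac1{2\re(s\Gamma)+\omega^2}\Big).
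  \end{align*}
  For $1/n\le|\omega|\le1$ there is $k<\ell$ with $1\le2^k|\omega|\le2$,
  and hence
  \begin{align*}
    \re(s\Gamma)\ge\frac1\ell\,\frac{2^k\omega^2}{1+4^k\omega^2}
    \ge\frac{2|\omega|}{5\ell}.
  \end{align*}
  Integrate against $d\omega/2\pi$, using the bound $n$ for
  $|\omega|<1/n$, the bound $5\ell/(4|\omega|)$ up to $|\omega|=1$, and
  the bound $\omega^{-2}$ beyond.
\end{proof}

\begin{remark}
  Theorems~\ref{thm:lower} and~\ref{thm:cascade} are compatible with the
  optimality of~\eqref{eq:chain}, which holds only for a given incoming
  message. Any single link of~\eqref{eq:cascade} would do at least as
  well by switching to its exact posterior. If all links switch, the tip
  error rises from $O(\log^2n)$ to at least $c\sqrt n$.
\end{remark}

\section{Results and discussion}
\label{sec:7}

\subsection*{Example 1: Planar chain with identical sensors}

Let $d=1$ and $Q_i=N_i=1$. The centralised Kalman--Bucy covariance is the
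inverse square root of the path Laplacian grounded at the base. The sine
eigenvectors of that matrix give the tip variance
\begin{align*}
  \frac2{2n+1}\sum_{k=1}^n\frac{\cos^2\vartheta_k}{\sin\vartheta_k}
  =\frac2\pi\log n+O(1),\qquad \vartheta_k=\frac{(2k-1)\pi}{4n+2}.
\end{align*}
The cascade~\eqref{eq:cascade} is within a logarithmic factor of this
value, while the posterior chain has error of exact order $\sqrt n$.
Taking $\Gamma=1$ in~\eqref{eq:cascade} gives the tip variance
$\frac1\pi\sum_{k\le n}\int(1+\omega^2)^{-k}d\omega\sim2\sqrt{n/\pi}$,
which is the look-ahead scaling of \citet{lin2012}. Exact inference thus
improves on a fixed first-order filter by no more than a constant factor.

The separation is asymptotic. For $n\le2$ the posterior chain is
centrally optimal at the tip, because $\hat x_1$ determines link~1's
measurement history. The constants in Theorems~\ref{thm:lower}
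and~\ref{thm:cascade} have not been optimised, and no advantage is
claimed for~\eqref{eq:cascade} on arms with few joints.

\subsection*{Example 2: Spatial arm of fixed length}

Divide an arm of fixed total length into $n$ links with arbitrary joint
axes and identical sensors with positive noise densities.
Assumptions~\ref{ass:bounded} and~\ref{ass:noisy} hold with $d=6$,
uniformly in $n$ and in the nominal configuration. The linearised pose
error of the posterior chain satisfies $c\sqrt n\le p_n\le Cn$, by
Theorem~\ref{thm:lower} and~\eqref{eq:energy}, whereas
\eqref{eq:cascade} achieves $O(\log^2n)$. The products of Adjoint norms
in the bound of \citet{yaqubi2026} stay bounded for such an arm, so the
growth found here is not a lever-arm effect.

\section{Conclusion}
\label{sec:8}

In the linear steady-state model of a serial chain with uniformly bounded
noise and noisy encoders, forwarding exact posteriors forces the
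mean-square error to grow at least as the square root of the link count.
That order is exact for decoupled noise. The same wiring supports an
error of order $\log^2n$ when each link shapes its estimate for the links
downstream.

Three questions remain. The first is whether $O(\sqrt n)$ holds without
Assumption~\ref{ass:decoupled}; the proof given here depends on the
scalar positivity of Lemma~\ref{lem:positive}. The second is whether
$p_n/\sqrt n$ converges for identical links. The third is how the
exponent changes with gyroscope biases, with a second-order accelerometer
model, or with a reach that grows with $n$.

\appendix

\section{Proof of Lemma~\ref{lem:positive}}
\label{app:positive}

Positivity is proved by induction from $A_0=1$. Suppose that $A_{i-1}$ is
the Laplace transform of a probability measure, and drop the index $i$
from $F,R,\Delta,H,\phi,K$.

\textbf{Step 1 --- Spectral factor.}
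The construction is the Wiener--Hopf factorisation of random-walk theory
\citep[Ch.~XVIII]{feller1971}. On the axis
$\chi=F^2|A_{i-1}|^2/\Delta$ is the Fourier transform of a symmetric
positive measure of mass $F^2/(1+F^2)<1$. Hence
$-\log(1-\chi)=\sum_{k\ge1}\chi^k/k$ is the transform of a finite
symmetric positive measure $\nu$. Let $\nu_+$ be its restriction to
$(0,\infty)$ together with half of its atom at $0$, and set
\begin{align*}
  E(s)=\big(\sqrt{1+F^2}+\sqrt R\,s\big)
  \exp\Big(-\int e^{-s\tau}\,\nu_+(d\tau)\Big).
\end{align*}
Then $E$ is outer, $E(0)=1$, and on the axis
\begin{align}
  |E|^2=\Delta-F^2|A_{i-1}|^2=1+R\omega^2+F^2M_{i-1}.
  \label{eq:E}
\end{align}
Expanding the exponential shows that $1/E$ is the Laplace transform of a
probability measure. So is $A_{i-1}/E$.

\textbf{Step 2 --- Explicit recursion.}
Multiply the conjugate of~\eqref{eq:phi} by $\Delta$, and substitute the
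conjugate of~\eqref{eq:orth}. By~\eqref{eq:E}, the result is
\begin{align}
  (HE)^*=\frac{\Delta\phi+F(1+Ks)A_{i-1}}{E}.
  \label{eq:HE}
\end{align}
Both $HE$ and $(HE)^*$ thus belong to $(1+s)^3\Ht$, so $HE$ is a
polynomial. It is $O(1+\sqrt R\,|\omega|)$ on the axis, and
$H(\sigma)\to F$ as $\sigma\downarrow0$ because $h_i/s\in\Ht$. Hence
$HE=F(1+\beta s)$ with $\beta$ real, and $\beta=0$ if $R=0$.
Equation~\eqref{eq:orth} becomes
\begin{align}
  \Delta A_i=1-Ks+F^2(1+\beta s)\,A_{i-1}/E.
  \label{eq:recursion}
\end{align}

\textbf{Step 3 --- Positivity.}
If $R=0$, boundedness forces $K=0$, and
$A_i=(1+F^2A_{i-1}/E)/(1+F^2)$ is the transform of a probability measure.

If $R>0$, write $\Delta=R(\lambda^2-s^2)$ with $\lambda>0$, and put
$\rho=A_{i-1}(\lambda)/E(\lambda)\in(0,1)$. Evaluating~\eqref{eq:HE},
with left side $F(1-\beta s)$, and~\eqref{eq:recursion} at $s=\lambda$
gives
\begin{align*}
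  1-\beta\lambda=\rho(1+K\lambda),\qquad
  K\lambda-1=F^2\rho(1+\beta\lambda).
\end{align*}
Hence $1+\beta\lambda=2(1-\rho)/(1+F^2\rho^2)\in(0,2)$. It follows that
$|\beta|<1/\lambda\le C$ and $K\lambda>1$. For real $\gamma$,
\begin{align*}
  \frac{1+\gamma s}{\Delta}=\frac1{2R\lambda}
  \Big(\frac{1-\gamma\lambda}{\lambda+s}
      +\frac{1+\gamma\lambda}{\lambda-s}\Big).
\end{align*}
The inverse Fourier transform of this function is integrable. For
$\gamma=\beta$ it is positive at all times, and for $\gamma=-K$ it is
positive at positive times. By~\eqref{eq:recursion}, the impulse response
of $A_i$ is therefore integrable and positive at positive times. It
vanishes at negative times because $A_i\in\Hi$, and its integral is
$A_i(0)=1$. This completes the induction.

The first inequality in~\eqref{eq:apriori} now follows by integrating
$|1-e^{-\jj\omega\tau}|\le4(1-e^{-|\omega|\tau})$, valid for $\tau\ge0$,
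against the probability measure of $A_i$.

\textbf{Step 4 --- Uniform bound.}
Let $\sigma\in(0,1]$ and $\alpha=a_{i-1}(\sigma)\in[0,1)$. Since $E$ is
outer and $\Pi_\sigma M_{i-1}\le1-A_{i-1}(\sigma)^2$, Jensen's inequality
applied to~\eqref{eq:E} gives
\begin{align*}
  E(\sigma)\le(1+\sqrt R\,\sigma)
  \big(1+F^2-F^2A_{i-1}(\sigma)^2\big)^{1/2}.
\end{align*}
With $\Theta(u)=u(1+F^2-F^2u^2)^{-1/2}$, equation~\eqref{eq:recursion}
then yields
\begin{align*}
  (1+F^2)\,a_i(\sigma)\le F^2\big(1-\Theta(1-\alpha)\big)+C\sigma.
\end{align*}
Here $\Theta(0)=0$, $\Theta(1)=1$, $\Theta'(1)=1+F^2$, and $\Theta''$ is
increasing on $[0,1]$. The Taylor remainder
$\Theta(1-\alpha)-1+(1+F^2)\alpha$, divided by $\alpha^2$, is thus
smallest at $\alpha=1$, where it equals $F^2$. Consequently
$\psi_i=Q_ia_i(\sigma)$ satisfies
\begin{align*}
  \psi_i\le\psi_{i-1}-c\psi_{i-1}^2+C\sigma,\qquad\psi_0=0.
\end{align*}
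The sequence cannot increase while it exceeds $\sqrt{C\sigma/c}$, and no
step increases it by more than $C\sigma$. Hence
$a_i(\sigma)\le C\sqrt\sigma$, and $|a_i(\jj\omega)|\le C|\omega|^{1/2}$
for $|\omega|\le1$. Finally, \eqref{eq:orth} can be written as
\begin{align*}
  F(h_i+Ha_{i-1})=(1+F^2)a_i+Rs^2A_i-Ks,
\end{align*}
so $h_i$ obeys the same bound. Thus $\delta_i\le C|\omega|$ for
$|\omega|\le1$, and $\delta_i\le C$ everywhere by
Lemma~\ref{lem:structure}. \qed

\end{document}
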